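# The resolution limit of likelihood-based topic classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A topic model can raise its likelihood by splitting a large topic and merging small ones. Lancichinetti *et al.* showed this by constructing competitors that beat the generative model. Here we prove the converse. For any fixed number of topics with disjoint vocabularies, we find the asymptotically exact boundary beyond which the generative model beats *every* other model, for hard assignments and for symmetric LDA with vanishing concentration. The main step is a sharp inequality: a symmetric binary label of $L$ independent words, equal to 1 with probability $w$, carries at most $(1+o(1))\log w\,\log(1-w)/L$ nats about each word. For PLSA with free topic proportions, we determine the order of the limit and show that one rare word can make the generative model lose.

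---

Large text collections are routinely organized by fitting a topic model, such as probabilistic latent semantic analysis (PLSA) [1] or latent Dirichlet allocation (LDA) [2]. When the fitted topics are wrong, the fault may lie with the optimizer or with the likelihood itself. Only the first can be cured by a better search, so it matters which is which.

Lancichinetti *et al.* [3] studied this question on a corpus whose topics are languages with disjoint vocabularies of equiprobable words. They split English into two "dialects" and merged French with Spanish. For documents of length $L$, their split gains a constant $C$ per English document, ranging from about $1/\pi$ to $(\log 2)^2$. The merger costs $L\log2$ per affected document. Hence the generative model loses if $f_EC>f_UL\log 2$, where $f_E$ and $f_U$ are the fractions of split and merged documents. This leaves open whether other dialects gain more, and whether the generative model wins when the inequality is reversed.

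Related effects are known. Hard-assignment likelihoods are biased [4] and admit information-theoretic decompositions [5], and modularity has a resolution limit in networks [6]. Later theory for topic models has addressed the instability of variational inference [7] and identifiability [8]. The closest calculation we know is in group testing and fingerprinting, where Laarhoven [9] obtained the same two constants for the OR and majority functions. For Boolean functions with no symmetry requirement, the total information about individual coordinates is maximized by a single coordinate [10, 11]. In our setting that gives only the bound $\log 2$. We know of no earlier converse to the result of [3].

We supply one, allowing arbitrary competing models, unequal word frequencies and arbitrary topic sizes. Proofs are in the Methods and the Supplementary Information (SI). Logarithms are natural.

## I. One split and one merger set the limit

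The corpus has $K\ge2$ languages with disjoint finite vocabularies $V_\ell$, positive word distributions $p_\ell$ on $V_\ell$, and sizes $f_1\ge\dots\ge f_K>0$ summing to one. A document picks a language $\Lambda$ according to $f$, and then words $X=(X_1,\dots,X_L)$ independently from $p_\Lambda$. As in [3], we study the expected log-likelihood per document.

A *model* $q$ is any list of $K$ distributions on $\bigcup_\ell V_\ell$. With $Q_j(X)=\prod_i q_j(X_i)$, and dropping the prior constant $-\log K$, define
$$\mathcal L_{\rm hard}(q)=\mathbb E\log\max_jQ_j(X),\qquad \mathcal L_{\rm sum}(q)=\mathbb E\log\sum_jQ_j(X).$$
The first score fits each document with one topic, which is how [3] evaluates PLSA and symmetric LDA. The second is the marginal likelihood of symmetric LDA as the concentration tends to zero. We write $\Delta(q)=\mathcal L(q)-\mathcal L(p)$, where $p$ is the generative model.

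The cost per word of merging topics of sizes $x$ and $y$ is
$$M(x,y)=x\log\frac{x+y}{x}+y\log\frac{x+y}{y}.$$
Put $M_*=M(f_{K-1},f_K)$.

**Theorem 1.** *Fix $K\ge2$ and $\varepsilon>0$. Let $L\to\infty$, with sizes, vocabularies and word distributions allowed to depend on $L$. Consider any of the following cases, where $p_{\min}$ is the smallest word probability in any language.*

| Case | Score | Assumption | $C$ |
|---|---|---|---|
| (a) | $\mathcal L_{\rm hard}$ | some $A\subset V_1$ has $Lp_1(A)\to\log2$ | $(\log2)^2$ |
| (b) | $\mathcal L_{\rm hard}$ | $V_1$ has at least two words and $Lp_{\min}\to\infty$ | $1/\pi$ |
| (c) | $\mathcal L_{\rm sum}$ | none | $\log 2$ |

*For all sufficiently large $L$:*

1. *If $LM_*\ge(1+\varepsilon)Cf_1$, the generative model is the unique global maximizer, up to relabeling. In case (a), this half needs no assumption on the vocabularies.*
2. *If $LM_*\le(1-\varepsilon)Cf_1$, it is not a global maximizer.*

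With $N_w$ equiprobable words per language, (a) covers $N_w\gg L$ and (b) covers $2\le N_w\ll L$. In these cases part 2 is essentially the construction of [3], and part 1 is the new content. In their three-language example $M_*=f_U\log2$, so the critical fractions in the three cases are
$$f_U\sim\frac{\log 2}{L},\qquad f_U\sim\frac1{\pi L\log2},\qquad f_U\sim\frac1L .$$

## II. Rare words give the best dialects

To prove part 1 we must control every way of dividing the documents of one language. A *labeling* is a finite-valued random variable $J$ whose conditional law given $X$ does not depend on the order of the words. Fitting one dialect to each label gains exactly $L\,I(J;X_1)$, where $I$ is mutual information (see Methods).

**Theorem 2.** *Let $X_1,\dots,X_L$ be independent words from any distribution on a finite vocabulary. Every binary labeling with $\mathbb P(J=1)=w\in(0,1)$ satisfies*
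$$I(J;X_1)\le\frac{\log w\,\log(1-w)}{L-\frac12(1+\log L)}\le\frac{(\log2)^2}{L-\frac12(1+\log L)}.\tag{1}$$

The bound is asymptotically attained for every $w$. Let $J=1$ when the document contains a word of $A$, where $Lp(A)\to-\log(1-w)$. Then $\mathbb P(J=1)\to w$, and the words of $A$ alone give
$$L\,I(J;X_1)\ge Lp(A)\log\frac1{\mathbb P(J=1)}\longrightarrow\log w\,\log(1-w).\tag{2}$$

Thus $(\log2)^2$, found in [3] within one family of dialects, is the asymptotic optimum over all pairs of dialects and all word distributions. In the language of [9], the OR test asymptotically maximizes the simple capacity among all permutation-invariant tests with a binary outcome, over any finite input alphabet.

## III. With free proportions, one small topic is enough

PLSA also lets each document choose its own proportions $\theta$ in the probability simplex. The score is then
$$\mathcal L_{\rm mix}(q)=\mathbb E\max_\theta\sum_i\log\sum_j\theta_jq_j(X_i).$$

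**Theorem 3.** *There is an absolute constant $A_0$ such that the following hold for every $L$, every $K\ge2$ and all vocabularies.*

1. *If $Lf_K\ge A_0K^2$, the generative model is the unique global maximizer of $\mathcal L_{\rm mix}$, up to relabeling.*
2. *If $eLf_K<\big(1-eLp_1(x)\big)f_1$ for some word $x\in V_1$, it is not a global maximizer.*

So for fixed $K$, if the largest language has a word of probability $o(1/L)$, the smallest resolvable topic has size of order $1/L$. For $K=2$ this exceeds the limit of Theorem 1, $f_2\sim C/(L\log L)$, by a factor of order $\log L$. In the example of [3] with $N_w\gg L$, the failure region grows from $f_U\lesssim0.693/L$ to at least $f_U\lesssim 2/(eL)\approx0.736/L$.

## IV. Conclusions

In the regimes of Theorem 1, the first competitor to overtake the generative model, to leading order, splits the largest topic and merges the two smallest. On the other side of that boundary the likelihood is right, and any failure to find the topics from unlimited data is a failure of the search.

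Theorem 1 is asymptotic in $L$ with $K$ fixed. We have not determined its constant for general vocabularies of size comparable to $L$, nor the exact constant in Theorem 3.

## V. Methods

### A. Labelings of one language

We use two standard facts. Conditioning on some of the words leaves a labeling of the remaining words. Also, independence of the words gives, for $n\le L$,
$$n\,I(J;X_1)\le I(J;X_1,\dots,X_n)\le H(J).\tag{3}$$

### B. From models to labelings

Both scores equal $-L\,H(X_1|\Lambda)$ at the generative model. Let $J\in\{1,\dots,K\}$ be a labeling of the corpus, and let $P_j$ be the law of $X_1$ given $J=j$. Put $\mathcal D=\sum_j\mathbb P(J=j)\,\mathrm{KL}(P_j\|q_j)$.

By symmetry, $\mathbb E\log Q_J=-L\,H(X_1|J)-L\mathcal D$. Since $X_1$ determines $\Lambda$, we have $H(X_1|J)=H(\Lambda|J)+H(X_1|J,\Lambda)$. This gives a decomposition in the spirit of [5]:
$$\mathbb E\log Q_J-\mathcal L(p)=L\,I(J;X_1|\Lambda)-L\,H(\Lambda|J)-L\mathcal D.\tag{4}$$

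For every labeling,
$$\mathcal L_{\rm hard}(q)\ge\mathbb E\log Q_J,\qquad\mathcal L_{\rm sum}(q)\ge\mathbb E\log Q_J+H(J|X),\tag{5}$$
the latter by Jensen's inequality. A model with finite score has an *associated labeling* that gives equality. For $\mathcal L_{\rm hard}$ it is the least index maximizing $Q_j(X)$. For $\mathcal L_{\rm sum}$ it is drawn with probability proportional to $Q_j(X)$.

Set $G_\ell=L\,I(J;X_1|\Lambda=\ell)$ for $\mathcal L_{\rm hard}$, and $G_\ell=H(J|\Lambda=\ell)$ for $\mathcal L_{\rm sum}$. By (3), $L\,I(J;X_1|\Lambda)+H(J|X)\le H(J|\Lambda)$. Hence the associated labeling satisfies
$$\Delta(q)\le\sum_\ell f_\ell G_\ell-L\,H(\Lambda|J)-L\mathcal D,\qquad \sum_\ell f_\ell G_\ell\le H(J|\Lambda).\tag{6}$$

---

# Supplementary Information

## Outline

- Sec. S1 proves Theorem 2 and bounds the gain from any number of dialects.
- Sec. S2 proves Theorem 1.
- Sec. S3 proves Theorem 3.
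- Sec. S4 is an appendix with two deferred lemmas.

We write $\bar u=1-u$ and $\varphi(x)=x-\log(1+x)$, with $\varphi(-1)=\infty$.

## S1. Overfitting a single language

Throughout this section the words are independent with common law $p$.

### A. The second word is more informative than the first

Discard labels of probability zero. Put $w_j=\mathbb P(J=j)$ and $u_j(x)=\mathbb P(J=j|X_1=x)$, and define
$$\rho=\sum_j\frac{(u_j(X_1)-w_j)(u_j(X_2)-w_j)}{w_j}.$$

**Lemma 1.** *For $L\ge2$, $\;I(J;X_2|X_1)\ge I(J;X_1)+\mathbb E\varphi(\rho)$.*

*Proof.* By symmetry and independence, $I(J;X_2|X_1)-I(J;X_1)=I(X_1;X_2|J)$. This is the divergence of the law of $(J,X_1,X_2)$ from the law $w_jP_j(x_1)P_j(x_2)$. Forgetting $J$ cannot increase the divergence. The two marginals are $p\otimes p$ and $(1+\rho)\,p\otimes p$. Their divergence is $-\mathbb E\log(1+\rho)$, which equals $\mathbb E\varphi(\rho)$ because $\mathbb E\rho=0$. ∎

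We use this increment like a curvature term in the Bakry–Émery method [12]. The induction below, with a profile depending on the mean, is in the style of Bobkov [13].

### B. Two dialects: proof of Theorem 2

Let $h$ be the binary entropy. Put $g(u)=\log u\,\log\bar u$, with $g(0)=g(1)=0$, and $\kappa=h-g$. Differentiation gives
$$-\kappa''(u)=\frac{-\log\bar u-u}{u^2}+\frac{-\log u-\bar u}{\bar u^2}>0.\tag{S1}$$
Using $-\log y\le(1-y)/\sqrt y$ on $(0,1]$, we get $-u\bar u\,\kappa''(u)\le\sqrt{\bar u}+\sqrt u-1<\frac12$. Therefore
$$0<-\kappa''\le-\tfrac12h''.\tag{S2}$$
In particular $g$ is concave. Being symmetric, it has maximum $g(\frac12)=(\log2)^2$.

For fixed $w\in(0,1)$, define
$$D(u)=h(w)+h'(w)(u-w)-h(u),\qquad R(u)=\kappa(w)+\kappa'(w)(u-w)-\kappa(u).$$
By (S2), $0\le R\le D/2$. The following key estimate is proved in Sec. S4 A.

**Lemma 2.** *For all $u,v\in[0,1]$,*
$$\varphi\Big(\frac{(u-w)(v-w)}{w\bar w}\Big)\ge\frac{R(u)D(v)}{g(w)}.$$

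Let $\Theta(t)=t+\frac12\log t$. Define $t_1=\log2$ and $\Theta(t_L)=\Theta(t_{L-1})+1$. We show by induction that every binary labeling of $L$ words satisfies
$$I:=I(J;X_1)\le g(w)/t_L.$$
This is trivial when $I=0$, and in particular when $w\in\{0,1\}$.

For $L=1$ we have $I\le h(w)$, and
$$\frac{h(w)}{g(w)}=\int_0^1(w^s+\bar w^s)\,ds\le\int_0^12^{1-s}ds=\frac1{\log2}.$$

Let $L\ge2$ and $I>0$. Put $U=\mathbb P(J=1|X_1)$, $S=\mathbb ER(U)$ and $g=g(w)$. Then
$$I=\mathbb ED(U),\qquad 0\le S\le I/2,\qquad\mathbb Eg(U)=g-I+S.$$
For two labels, $\rho=(U-w)(U'-w)/(w\bar w)$, where $U'$ is an independent copy of $U$. Apply Lemmas 1 and 2, and then the induction hypothesis conditionally on $X_1$:
$$I+\frac{SI}{g}\le I(J;X_2|X_1)\le\frac{g-I+S}{t_{L-1}}.$$
With $t=g/I$, the left side is $(g+S)/t$. Rearranging,
$$t-t_{L-1}\ge\frac g{g+S}\ge\frac1{1+1/(2t)}=\frac1{\Theta'(t)}.$$
Concavity of $\Theta$ gives $\Theta(t)-\Theta(t_{L-1})\ge1$. So $t\ge t_L$, completing the induction.

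Finally, $\frac12<\Theta(t_1)<1$, so $L-\frac12<\Theta(t_L)<L$. Hence $t_L\le L$, and then $t_L\ge L-\frac12-\frac12\log L$. ∎

### C. Three dialects

We must also exclude that two extra topics gain more than twice as much as one. The bound $\log 3$ from (3) is too weak for this.

**Lemma 3.** *For $L$ larger than an absolute constant, every labeling with at most three values has $L\,I(J;X_1)<2(\log2)^2$.*

*Proof.* Let $\xi_j=(u_j(X_1)-w_j)/\sqrt{w_j}$ and $s=\sqrt{1+|\xi|^2}$. Define $\xi',s'$ likewise from $X_2$. Then $\rho=\langle\xi,\xi'\rangle$ and $1+|\rho|\le ss'$, so
$$\varphi(\rho)=\rho^2\int_0^1\frac{\tau\,d\tau}{1+\tau\rho}\ge\frac{\rho^2}{2ss'}.$$
The matrix $\Sigma=\mathbb E[\xi\xi^{\mathsf T}/s]$ has rank at most two, since $\xi$ is orthogonal to $(\sqrt{w_j})_j$. Thus
$$\mathbb E\varphi(\rho)\ge\tfrac12\operatorname{tr}(\Sigma^2)\ge\tfrac14(\operatorname{tr}\Sigma)^2.$$
By $y/\sqrt{1+y}\ge\log(1+y)$ for $y\ge0$ and Jensen's inequality,
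$$\operatorname{tr}\Sigma\ge\mathbb E\log(1+|\xi|^2)=\mathbb E\log\sum_j\frac{u_j(X_1)^2}{w_j}\ge I(J;X_1).$$

Let $I_n=I(J;X_n|X_1,\dots,X_{n-1})$. Apply Lemma 1 and these bounds conditionally on $X_1,\dots,X_{n-1}$, and average using Jensen's inequality. This gives $I_{n+1}\ge I_n+I_n^2/4$ for $n<L$. Also $\sum_{n\le L} I_n\le\log3$.

Suppose $I_1\ge c/L$ with $c=2(\log2)^2$. Then $I_n\ge y_n$, where $y_1=c/L$ and $y_{n+1}=y_n+y_n^2/4$. The identity $1/y_{n+1}=1/y_n-1/(4+y_n)$ shows first that $y_n\le2/L$ for $n\le L$, and then that $1/y_n=L/c-n/4+O(1)$. Hence
$$\sum_{n\le L}y_n\longrightarrow-4\log(1-c/4).$$
Since $(\log2)^2>0.4804$, we have $(1-c/4)^4<0.7598^4<0.3333$. The limit therefore exceeds $\log3$, a contradiction for large $L$. ∎

### D. Each extra dialect gains at most $C$

**Lemma 4.** *Let $L\to\infty$, and suppose that the law of $J\in\{1,\dots,K\}$ given $\Lambda=\ell$ converges to a law with exactly $k$ positive entries. In each case of Theorem 1, $\limsup G_\ell\le(k-1)C$. Case (a) needs no assumption on the vocabulary.*

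*Proof.* We condition on $\Lambda=\ell$ throughout. Case (c) follows from $\log k\le(k-1)\log2$.

*Case (a).* Labelings of $n$ words with at most $k$ values satisfy $nI(J;X_1)\le(k-1)C+o(1)$, uniformly as $n\to\infty$. This is trivial for $k=1$, Theorem 2 for $k=2$, and Lemma 3 for $k=3$. For $k\ge4$ it follows from (3) and $\log k\le(k-1)(\log2)^2$.

Form $J'$ by merging the labels of vanishing probability into one of the other $k$ labels. Then $H(J|J')\to0$. Fix $\eta\in(0,1)$ and put $n=\lceil\eta L\rceil$. By (3) and the chain rule,
$$nI(J;X_1)\le H(J|J')+\sum_{i\le n}I(J';X_i|X_1,\dots,X_{i-1})\le o(1)+n\,\frac{(k-1)C+o(1)}{L-n}.$$
Multiply by $L/n$, let $L\to\infty$, and then let $\eta\to0$.

*Case (b).* Write $G_\ell=\sum_j\Gamma_j$, where
$$\Gamma_j=L\,\mathbb E\Big[u_j(X_1)\log\frac{u_j(X_1)}{w_j}\Big]=w_jL\,\mathrm{KL}(P_j\|p).$$
Given $J=j$, the document has density at most $1/w_j$ relative to $p^{\otimes L}$. Divergence from a product measure is superadditive, so $\Gamma_j\le w_j\log(1/w_j)$. Labels with $w_j\to0$ or $w_j\to1$ therefore contribute $o(1)$.

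Let $w_j\to w\in(0,1)$, and put $\sigma^2=L\operatorname{Var}u_j(X_1)$. We may assume $\sigma>0$. The variable
$$T=\sigma^{-1}\sum_i(u_j(X_i)-w_j)$$
has mean zero and variance one, and $\sigma=\mathbb E[T\mathbf 1_{J=j}]\le1$. Moreover $\max_x|u_j(x)-w_j|\le\sigma/\sqrt{Lp_{\min}}$. By Lindeberg's theorem $T$ converges in law to a standard normal $Z$, and by Taylor expansion
$$\Gamma_j=(1+o(1))\frac{\sigma^2}{2w}.\tag{S3}$$

We now use the usual half-space comparison. Choose $z$ with $\mathbb P(Z>z)=w$. Since $\mathbb ET^2=1$ gives uniform integrability,
$$\sigma\le\mathbb E(T-z)^++zw_j\longrightarrow e^{-z^2/2}/\sqrt{2\pi}.$$
The square $[-|z|,|z|]^2$ lies in a disc of radius $\sqrt2|z|$. Comparing their Gaussian measures gives $(1-2w)^2\le1-e^{-z^2}$, that is, $e^{-z^2}\le4w\bar w$. Hence $\limsup\Gamma_j\le\bar w/\pi$. Summing over the $k$ labels gives $(k-1)/\pi$. ∎

The constant in (b) is attained. Let $J=1$ when the count of a least probable word exceeds its mean. Then $T$ is that count standardized, $w=\frac12$, and $\sigma=\mathbb ET^+\to1/\sqrt{2\pi}$. Applying (S3) to both labels gives $L\,I(J;X_1)\to1/\pi$.

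## S2. The global maximum: proof of Theorem 1

The function $M$ is symmetric, homogeneous of degree one, and increasing in each argument.

### A. When the generative model loses

Give documents of language 1 the label $1$ or $K$, according to a binary labeling. In case (a) use the labeling of Eq. (2) with $w=\frac12$. In case (b) use the one just constructed, and in case (c) use a fair coin. Give language $K$ the label $K-1$, and every other language $\ell$ the label $\ell$.

Then $H(\Lambda|J)\le M_*$, with equality if $K\ge3$. Take $q_j=P_j$, so that $\mathcal D=0$. Equations (4) and (5) give
$$\Delta(q)\ge(C-o(1))f_1-LM_*,$$
which is positive for large $L$. This proves part 2.

### B. The table of languages and labels

Suppose part 1 fails. Along a subsequence we then have $LM_*\ge(1+\varepsilon)Cf_1\ge C/K$, and models $q$ with $\Delta(q)\ge0$ that are not relabelings of $p$. Let $J$ be the associated labeling. By (6),
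$$L\,H(\Lambda|J)\le\sum_\ell f_\ell G_\ell\le H(J|\Lambda)\le\log K.\tag{S4}$$

Consider the $K\times K$ table $m_{\ell j}=\mathbb P(\Lambda=\ell,J=j)$. The entropy $H(\Lambda|J)$ is the sum, over the columns $x$, of
$$\Psi(x)=\sum_\ell x_\ell\log\frac{\sum_{\ell'} x_{\ell'}}{x_\ell}.$$
The function $\Psi$ is concave and nondecreasing in each entry. Inserting a new entry $y$ into a column of total mass $t$ raises it by $M(t,y)$.

Pass to a subsequence on which the table converges. Call a cell *large* if its limit is positive, and call a row *small* if it has no large cell. Let $s$ be the number of small rows, and write the number of large cells as $K-s+r$, where $r\ge0$.

By (S4), $H(\Lambda|J)\to0$, so no column holds two large cells. Thus exactly $s-r\ge0$ columns hold none.

### C. Large splits do not pay

Suppose $r\ge1$. Then $s\ge1$, so $f_K\to0$. Small rows contribute $o(1)$ to $\sum_\ell f_\ell G_\ell$, and Lemma 4 applies to the others. Hence
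$$\sum_\ell f_\ell G_\ell\le rCf_1+o(1).\tag{S5}$$

To bound $H(\Lambda|J)$ from below, keep only the large cells in rows that are not small. Then move the whole mass of each small row into a single column. By concavity, the columns can be chosen so that the total of $\Psi$ does not increase.

Build this new table by placing the large cells first and inserting the small rows one at a time. At most $s-r$ insertions go into an empty column, so at least $r$ go into an occupied one. There are two possibilities for each of these.

- The column holds another small row. The insertion then costs at least $M_*$.
- The column holds a large cell. The insertion then costs at least $M(c,f_K)$, for a constant $c>0$. As $f_K\to0$, we have $M(c,f_K)\sim f_K\log(1/f_K)\sim M(1,f_K)\ge M_*$.

Therefore $L\,H(\Lambda|J)\ge(1-o(1))\,r(1+\varepsilon)Cf_1$. Since $f_1\ge1/K$, this contradicts (S4) and (S5).

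### D. Small splits do not pay either

Suppose $r=0$. Mark a largest cell in each row, so that the marked cell of row $\ell$ has mass at least $f_\ell/K$. Let $\mu$ be the largest unmarked mass. Then $\mu\to0$.

A cell of mass $m$ in row $\ell$ contributes $m\log(f_\ell/m)$ to $H(J|\Lambda)$. For the marked cell this is at most $f_\ell-m$, the unmarked mass of the row. So (S4) gives
$$L\,H(\Lambda|J)\le H(J|\Lambda)\le K^2\mu\log(e/\mu)\longrightarrow0.\tag{S6}$$
Two marked cells in one column would force $L\,H(\Lambda|J)\ge LM_*/K\ge C/K^2$. Hence, for large $L$, each column has exactly one marked cell.

If $\mu=0$, then $J$ is a relabeling of $\Lambda$. Since $q$ is not a relabeling of $p$, (6) gives $\Delta(q)\le-L\mathcal D<0$, a contradiction.

If $\mu>0$, a cell of mass $\mu$ shares its column with a marked cell. So $H(\Lambda|J)\ge M(\mu,f_K)/K$, and (S6) yields
$$L\,M(\mu,f_K)\le K^3\mu\log(e/\mu).\tag{S7}$$
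For $0<x\le y\le1$ we have $M(x,y)\ge M(x,x)\ge x$ and
$$M(x,1)-M(x,y)=\int_y^1\log(1+x/t)\,dt\le x\log(1/y).$$
It follows that
$$M(x,1)\le M(x,y)\log(e/y).\tag{S8}$$

If $\mu\ge f_K$, then (S7) and (S8) give
$$C/K\le L\,M(f_K,1)\le K^3\mu\log^2(e/\mu).$$
This is impossible as $\mu\to0$.

If $\mu<f_K$, they give $L\le K^3\log(e/f_K)$, because $M(\mu,1)\ge\mu\log(e/\mu)$. But $C/K\le L\,M(f_K,1)\le2L\sqrt{f_K}$, so $\log(e/f_K)=O(\log L)$. This too is impossible for large $L$. ∎

## S3. Free proportions: proof of Theorem 3

Write $\Delta=\sum_\ell f_\ell\Delta_\ell$, where
$$\Delta_\ell=\mathbb E\Big[\max_\theta\sum_i\log\frac{\theta\cdot q(X_i)}{p_\ell(X_i)}\;\Big|\;\Lambda=\ell\Big].$$

### A. Moving one rare word

Put $\lambda=Lp_1(x)$. The hypothesis of part 2 forces $e\lambda<1$. Let $q_1$ be $p_1$ conditioned on avoiding $x$, let $q_K=(1-e\lambda)p_K+e\lambda\,\delta_x$, and leave the other topics unchanged.

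For a document of language 1 with $N$ copies of $x$, choose $\theta_K=N/L$ and $\theta_1=1-N/L$. The document gains
$$N\log(eN)+(L-N)\log\frac{L-N}{L-\lambda}\ge N+(\lambda-N)=\lambda.$$
A document of language $K$ loses $-L\log(1-e\lambda)\le Le\lambda/(1-e\lambda)$. So
$$\Delta\ge\lambda\Big(f_1-\frac{eLf_K}{1-e\lambda}\Big)>0,$$
which proves part 2.

### B. Recovery

The next lemma is proved in Sec. S4 B.

**Lemma 5.** *There is an absolute constant $B\ge1$ with the following property. If the words are independent with law $p$, and $q_1,\dots,q_K$ are nonnegative measures of mass at most one, then*
$$\mathbb E\max_\theta\sum_i\log\frac{\theta\cdot q(X_i)}{p(X_i)}\le BK.$$

Take $A_0=4B$ and suppose $\Delta(q)\ge0$. Put $1-\epsilon_\ell=\max_jq_j(V_\ell)$, which is positive since the score is finite. Applying Lemma 5 to the restrictions of $q_j/(1-\epsilon_\ell)$ to $V_\ell$ gives $\Delta_\ell\le BK-L\epsilon_\ell$. Hence $Lf_K\epsilon_\ell\le BK$, and so $\epsilon_\ell\le1/(4K)$ for every $\ell$.

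We may therefore relabel so that $q_\ell(V_\ell)=1-\epsilon_\ell$. Let $\delta_\ell=\sum_{j\ne\ell}q_j(V_\ell)$. Then $\sum_\ell\delta_\ell=\sum_\ell\epsilon_\ell\le\frac14$.

With $t=1-\theta_\ell$, we have $\theta\cdot q\le(1-t)q_\ell+t\sum_{j\ne\ell}q_j$. Expand the product over the words and maximize each term separately, as in Shtarkov's bound [14]. Jensen's inequality gives
$$e^{\Delta_\ell}\le\sum_{n=0}^L\Big[\binom Ln\max_{t}t^n(1-t)^{L-n}\Big]\delta_\ell^n(1-\epsilon_\ell)^{L-n}\le\frac{(1-\epsilon_\ell)^L}{1-\frac43\delta_\ell},$$
because each bracket is at most one. Thus $\Delta_\ell\le2\delta_\ell-L\epsilon_\ell$, and
$$0\le\Delta\le(2-Lf_K)\sum_\ell\epsilon_\ell.$$
Since $Lf_K>2$, every $\epsilon_\ell$ vanishes. Then $\Delta=-L\sum_\ell f_\ell\,\mathrm{KL}(p_\ell\|q_\ell)$, which forces $q=p$. ∎

## S4. Appendices

### A. Proof of Lemma 2

We use the following observation twice. Suppose that, for some $0\le v_1\le v_2\le1$, a function $F$ is strictly concave on $[0,v_1]$ and on $[v_2,1]$, and convex on $[v_1,v_2]$. If $F(w)=F'(w)=0$ and $F(0),F(1)\ge0$, then $F\ge0$. The value $F(1)=\infty$ is allowed when $v_2=1$.

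Indeed, if $w$ lay in a concave piece, $F$ would be negative at the outer endpoint of that piece. So $w$ lies in the convex piece, and $F\ge0$ there. Each concave piece then has nonnegative values at both ends.

Put $a=-\log w$ and $b=-\log\bar w$, so that $g(w)=ab$ and $D(0)=b$.

*Step 1: $v=0$ or $v=1$.* For $v=0$ we must show that
$$F(u)=a\,\varphi\Big(\frac{w-u}{\bar w}\Big)-R(u)\ge0.$$
Clearly $F(w)=F'(w)=0$ and $F(1)=\infty$. Using $g'(w)=a/\bar w-b/w$,
$$R(0)=b-g(w)+wg'(w)=a\,(w/\bar w-b)=a\,\varphi(w/\bar w),$$
so $F(0)=0$. By (S1), $\bar u^2F''(u)=a-m(u)$, where
$$m(u)=(-\log u-\bar u)+\int_0^1\frac{\tau\,\bar u^2}{1-\tau u}\,d\tau.$$
Both terms are strictly decreasing in $u$, and $m$ runs from $\infty$ to $0$. So $F$ is first strictly concave and then convex, and the observation applies.

The case $v=1$ follows from the symmetry $(u,v,w)\mapsto(\bar u,\bar v,\bar w)$.

*Step 2: general $v$.* By continuity we may assume $u\in(0,1)$ and $u\ne w$. Put $c=(u-w)/(w\bar w)$ and $\lambda=R(u)/g(w)>0$. Let
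$$F(v)=\varphi(c(v-w))-\lambda D(v).$$
Here $1+c(v-w)=uv/w+\bar u\bar v/\bar w>0$ on $[0,1]$. We have $F(w)=F'(w)=0$, and Step 1 gives $F(0),F(1)\ge0$. The sign of $F''(v)$ is that of
$$c^2v\bar v-\lambda\,(1+c(v-w))^2.$$
This is a strictly concave quadratic that is negative at $0$ and $1$. The observation applies again, with $v_1=v_2=1$ if the quadratic is never positive. ∎

### B. Proof of Lemma 5

We combine the standard peeling of a likelihood ratio [15] with the shrunken-simplex argument of Blum and Kalai [16].

If every $q_j$ vanishes at some word of positive probability, the expectation is $-\infty$. Otherwise let $\theta_0$ maximize $\mathbb E\log\theta\cdot q(X_1)$, and put
$$y_\theta=\frac{\theta\cdot q}{\theta_0\cdot q}-1\ge-1,\qquad F(\theta)=\prod_i\big(1+\tfrac12y_\theta(X_i)\big).$$
Optimality of $\theta_0$ gives $\mathbb Ey_\theta\le0$. We also have $\mathbb E\log(\theta_0\cdot q/p)\le0$ and $1+y\le(1+y/2)^2$. It therefore suffices to prove $\mathbb E\log\max_\theta F=O(K)$.

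Let $\psi(y)=y^2/(1+|y|)$ and $W(y)=L(\mathbb E\psi(y)+|\mathbb Ey|)$. The functional $W$ is even and convex, with $W(0)=0$ and $W(2y)\le4W(y)$. For $y\ge-1$,
$$(1+y/2)^{1/2}\le1+y/4-\psi(y)/32,\qquad(1+y/2)^{-1}\le1-y/2+\psi(y).$$
Consequently
$$\mathbb EF(\theta)^{1/2}\le e^{-W(y_\theta)/32},\qquad\mathbb EF(\theta)^{-1}\le e^{W(y_\theta)}.\tag{S9}$$

For $n\ge0$, the set $S_n=\{\theta:W(y_\theta)\le2^n\}$ is convex and has positive volume in the simplex. Let $\hat\theta$ maximize $F$, and let $n$ be least with $\hat\theta\in S_n$. Set $s=1/256$. For $\theta\in S_n$, put $\theta'=(1-s)\hat\theta+s\theta\in S_n$. If $n\ge1$, then
$$2^{n-1}<W(y_{\hat\theta})\le2W(y_{\theta'})+2W\big(s(y_{\hat\theta}-y_\theta)\big)\le2W(y_{\theta'})+4s\,2^n,$$
so $W(y_{\theta'})\ge2^{n-3}$.

Let $U_n$ be the average over $S_n$ of $F^{1/2}\mathbf 1_{W\ge2^{n-3}}$, with the indicator omitted for $n=0$. Let $U_n'$ be the average of $F^{-s/2}$ over $S_n$.

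Log-concavity of $F$ gives $F(\hat\theta)^{1-s}\le F(\theta')F(\theta)^{-s}$. Take fourth roots, average over $\theta\in S_n$, and apply Cauchy–Schwarz. The map $\theta\mapsto\theta'$ has Jacobian $s^{K-1}$, so
$$F(\hat\theta)^{(1-s)/4}\le s^{-(K-1)/2}\sum_{n\ge0}(U_nU_n')^{1/2}.$$
By (S9), $\mathbb EU_0\le1$, $\mathbb EU_n\le e^{-2^n/256}$ for $n\ge1$, and $\mathbb EU_n'\le e^{2^n/512}$. By Cauchy–Schwarz again, the expectation of the sum is bounded by an absolute constant. Jensen's inequality now gives $\mathbb E\log F(\hat\theta)=O(K)$. ∎
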